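# On the Numerical Representation of Qualitative Comparisons of Pros and Cons

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fargier and Bonnefon characterize their levelwise tallying rule Lexi as the only complete, transitive, preferentially independent and unbiased refinement of the bipolar possibility relation. These axioms, however, do not fix the rate of exchange between a pro and a con of equal importance. We show that uniqueness fails whenever such a pair exists, and that the comparisons forced by the axioms are exactly those of the partial rule BiLexi. We then ask whether the axioms still force a net predisposition, in the sense of Cumulative Prospect Theory. The answer depends on a Euclidean norm. Group the arguments into classes by importance and polarity, and call the *load* of an option the Euclidean norm of the fractions of the classes that it uses. Every rule obeying the axioms is additive on the options of load at most 1/13, whatever the number of levels. Conversely, suppose that the classes have equal size, and take any family of options closed under deleting arguments and permuting classes. If it contains an option of load at least 400, some rule obeying the axioms has no net predisposition on it, even with non-additive capacities. The positive result uses the recent solution of the Komlós conjecture.

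## 1. Introduction

People who list the merits and drawbacks of their options can often rank these arguments by importance, but can seldom put numbers on them. A theory of such decisions should say which comparisons follow from the ranking and from principles of consistency. It should also say whether a person who obeys these principles ends up behaving as if the numbers existed.

Dubois, Fargier and Bonnefon (2008) address both points. Their basic relation BiPoss looks only at the strongest arguments. Their refinement BiLexi counts pros and cons separately, level by level, and may leave options incomparable. Their refinement Lexi subtracts the cons from the pros at each level. Their Theorem 2 states that Lexi is the only complete, transitive, preferentially independent and unbiased refinement of BiPoss. Since Lexi is represented by a net predisposition (Tversky & Kahneman, 1992), that is, by a value of the pros minus a value of the cons, the qualitative axioms appear to imply a numerical model.

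One step of that argument is not licensed by the axioms: a pro and a con of the same order of magnitude need not cancel. Adding this cancellation as an axiom repairs the theorem, but it excludes every loss-averse decision-maker. In the present paper we keep the axioms as they are, and ask: *on which options do they force a net predisposition?*

The answer is governed by the load of an option, the Euclidean norm of the fractions that it uses of each class of equally important pros or cons. Below an absolute constant, the axioms force additive weights. Above another absolute constant, for equal classes and any family of options closed under deletions and permutations of classes, they do not force any net predisposition. For instance, with $M$ arguments per class and options having at most $k$ arguments, no two from one class, the transition occurs at $k$ of order $M^2$, provided there are enough levels to form such options.

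It was known that an independent order which extends to sufficiently many copies of each object is additive (Sertel & Slinko, 2007). Our results determine how many copies of each object are needed, up to an absolute factor. In particular, a translation-invariant order on the grid $\{0,\dots,M\}^d$ is linear on a subgrid of side about $M/\sqrt d$, and this order of magnitude is best possible.

Section 2 fixes the framework, and Section 3 identifies the comparisons that the axioms decide. Section 4 gives the representation theorem and Section 5 its converse. Sections 6 and 7 discuss related work and open questions. Proofs are collected in the appendix.

## 2. A Framework for Admissible Refinements

Let $X=X^+\cup X^-$ be a finite set of arguments, partitioned into pros and cons. Each argument $x$ has a level $\pi(x)\in\{1,\dots,\ell\}$, higher levels being more important. Arguments of no importance are left out. An *option* is a set $A\subseteq X$, and $A^\pm=A\cap X^\pm$. We write $\mathrm{OM}(A)=\max_{x\in A}\pi(x)$, with $\mathrm{OM}(\emptyset)=0$.

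A *class* consists of all arguments with a given level and polarity. The *count vector* $[A]\in\mathbb Z^{2\ell}$ has entry $|A\cap c|$ at class $c$. The two entries of a vector $u$ at level $i$ are written $u_i^+$ and $u_i^-$.

**Definition 1** (Dubois et al., 2008). *Let $u=[A]-[B]$.*

- *$A\succeq^{\rm BiPoss}B$ iff $\mathrm{OM}(A^+\cup B^-)\ge \mathrm{OM}(B^+\cup A^-)$.*
- *$A\succeq^{\rm BiLexi}B$ iff $u=0$, or $u_i^+\ge0\ge u_i^-$ at the highest level $i$ where $(u_i^+,u_i^-)\neq(0,0)$.*
- *$A\succeq^{\rm Lexi}B$ iff $u_i^+=u_i^-$ for all $i$, or $u_i^+>u_i^-$ at the highest level where they differ.*

As usual, $\succ$ and $\sim$ denote the asymmetric and symmetric parts of a relation $\succeq$.

**Definition 2.** *A relation $\succeq$ on $2^X$ is an* admissible rule *if it is complete and transitive, and satisfies:*

- **Preferential Independence.** *If $(A\cup B)\cap C=\emptyset$, then $A\succeq B\iff A\cup C\succeq B\cup C$.*
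- **Refinement.** *$A\succ^{\rm BiPoss}B$ implies $A\succ B$.*
- **Unbiasedness.** *$\succeq$ and $\succeq^{\rm BiPoss}$ agree on sets with at most one element.*

These are the conditions of Theorem 2 of Dubois et al.[^1]

[^1]: That theorem also asks for a "monotonic bipolar set-relation". This adds nothing. By unbiasedness and independence, adding a pro or removing a con improves an option. Weak unanimity follows from two uses of independence, and the remaining conditions are immediate.

**Definition 3.** *A* net predisposition *is a function $\mathrm{NP}(A)=\sigma^+(A^+)-\sigma^-(A^-)$, where $\sigma^+$ and $\sigma^-$ are real set functions. It* represents *$\succeq$ on a family $\mathcal F$ of options if $A\succeq B\iff \mathrm{NP}(A)\ge\mathrm{NP}(B)$ for all $A,B\in\mathcal F$. A rule is* additive *on $\mathcal F$ if it is represented there by $w\cdot[A]$, where $w$ is positive on the classes of pros and negative on the classes of cons.*

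Cumulative Prospect Theory takes $\sigma^\pm$ to be capacities. Allowing arbitrary set functions only strengthens our negative results.

**Example 1** (Mira's flat). *Mira regards a balcony $x$ and street noise $y$ as a pro and a con of comparable importance. On $X=\{x,y\}$, BiPoss gives $\{x\}\succ\emptyset\succ\{y\}$ and makes $\{x,y\}$ indifferent to every option. Mira is loss-averse and acts on the weights $1$ and $-2$:*
$$\{x\}\succ\emptyset\succ\{x,y\}\succ\{y\}.$$
*Her rule is admissible. It is not Lexi, which has $\{x,y\}\sim\emptyset$.*

Thus Theorem 2 of Dubois et al. does not hold as stated. Its proof adds pairs $\{x^+,x^-\}$ to an option on the ground that they are indifferent to $\emptyset$, whereas unbiasedness says nothing about two-element sets.

## 3. The Comparisons Forced by the Axioms

The axioms turn out to characterize the other levelwise rule.

**Theorem 1.**

1. *A complete, transitive and preferentially independent relation is admissible if and only if it preserves the strict preferences and the indifferences of BiLexi.*
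2. *$A\succeq^{\rm BiLexi}B$ if and only if $A\succeq B$ for every admissible rule. In fact BiLexi is the intersection of two admissible rules that are additive on $2^X$.*
3. *Lexi is the only admissible rule if and only if no level contains both a pro and a con. In all cases, it is the only admissible rule such that $\{x,y\}\sim\emptyset$ for every pro $x$ and con $y$ of the same level.*

The two rules in item 2 scan the levels from the top. Within a level, one looks at the pros first and the other at the cons first. Item 3 is the repair mentioned in the introduction.

An admissible rule is therefore a consistent way of settling the conflicts that BiLexi leaves open. Mira settles hers with weights. We now examine whether every decision-maker must do so.

## 4. Additive Representation of Light Options

### 4.1 Cones of Differences

Call a relation *regular* if it is reflexive, transitive and preferentially independent, and $\{x\}\sim\{y\}$ whenever $x$ and $y$ are in the same class. Admissible rules are regular. The differences of count vectors form the box
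$$Q=\{u\in\mathbb Z^{2\ell}: |u_c|\le |c|\text{ for every class }c\}.$$

**Definition 4.** *A* cone *is a set $K\subseteq Q$ containing $0$, such that $u,v\in K$ and $u+v\in Q$ imply $u+v\in K$. A vector $u\in K$ is* strict *if $-u\notin K$.*

The following dictionary is standard for comparative probabilities (Fishburn, 1996).

**Proposition 1.** *The formula $A\succeq B\iff[A]-[B]\in K$ is a bijection between regular relations and cones. The relation is complete if and only if $K\cup-K=Q$. If $u$ is strict, $v\in K$ and $u+v\in Q$, then $u+v$ is strict.*

The condition $u+v\in Q$ is the source of the difficulty. Two judgments can be combined only if $X$ has enough arguments to express their sum.

### 4.2 The Representation Theorem

**Definition 5.** *Let $\rho(u)=\big(\sum_c (u_c/|c|)^2\big)^{1/2}$, the sum being over the nonempty classes. The* load *of an option $A$ is $\rho([A])$.*

**Theorem 2.** *For every regular relation there is a vector $w$ such that, whenever $\rho([A]-[B])\le 1/9$,*
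$$A\succ B\ \Rightarrow\ w\cdot[A]>w\cdot[B],\qquad A\sim B\ \Rightarrow\ w\cdot[A]=w\cdot[B].$$
*For an admissible rule, $w$ can be chosen positive on pros and negative on cons. In particular, every admissible rule is additive on the options of load at most $1/13$.*

The class sizes are arbitrary here, and the number of levels does not appear.

If there were no such weights, some list of judgments, one of them strict, would sum to zero. We split the list into two parts whose sums are nearly equal in every class, then split each part, and so on. All the sums that arise stay in $Q$, so the judgments can be combined two at a time into a contradiction. The splitting uses the following result.

**Komlós bound** (Guo, Fang, & Lu, 2026, Theorem 1.1). *If $v_1,\dots,v_t\in\mathbb R^d$ have Euclidean norm at most $1$, there are signs $\varepsilon_j\in\{-1,1\}$ with $\|\sum_j\varepsilon_jv_j\|_\infty<3\sqrt{2\pi}$.*

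We only need $3\sqrt{2\pi}<8$. The elementary proof of Karingula and Lovett (2026), with constant 36, would give $1/37$ in place of $1/9$.

Since Theorem 2 concerns differences, it also applies to large options that are close to one another. When the classes are large compared with the number of levels, this covers nearly all options.

**Corollary 1.** *If all $2\ell$ classes have size $M$, there is a family containing all but a fraction at most $2^\ell e^{-M/324}$ of the options, on which every admissible rule is additive.*

## 5. Admissible Rules Without a Net Predisposition

Throughout this section, all $2\ell$ classes have the same size $M\geq1$.

### 5.1 Recombining Pros and Cons

To exclude every net predisposition, we construct $n$ lists of pros and $n$ lists of cons that can be matched in two ways. Each option of the first matching will be strictly better than the corresponding option of the second. This cannot happen under a net predisposition, because the two matchings have the same total score.

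Indices range over $\mathbb Z_n=\{0,\dots,n-1\}$ and are read cyclically.

**Definition 6.** *A* design *consists of an integer $n\ge4$, a permutation $\tau$ of $\mathbb Z_n$ fixing $0$, and vectors $g_0,\dots,g_{n-1}\in\{0,\dots,M\}^h$. For $x:\mathbb Z_n\to\mathbb Z$, put*
$$Dx=\sum_k x_k(g_k-g_{k-1})=\sum_k(x_k-x_{k+1})\,g_k .$$
*The design is* rigid *if every such $x$ with $\|Dx\|_\infty\le M$ and $\|D(x\circ\tau^{-1})\|_\infty\le M$ takes one value at more than $2n/3$ indices.*

Suppose that $\ell\ge n+h$. Call the top $n-1$ levels *markers*, and label them $1,\dots,n-1$. Identify the next $h$ levels with the coordinates of the vectors $g_k$. Level 1 is then still unused. For each $k\in\{0,\dots,n-1\}$, fix:

- a set $P_k\subseteq X^+$ with one pro at each marker $j\le k$, counts $g_k$ on the next $h$ levels, and nothing else;
- a set $C_k\subseteq X^-$ with one con at each marker $j$ such that $\tau(j)\le k$, counts $g_k$ on the next $h$ levels, and nothing else.

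The two matchings are
$$A_j=P_j\cup C_{\tau(j)},\qquad B_j=P_{j-1}\cup C_{\tau(j)-1}\qquad(j\in\mathbb Z_n).$$
Each uses every $P_k$ and every $C_k$ once. Hence, for every net predisposition,
$$\sum_j\mathrm{NP}(A_j)=\sum_j\mathrm{NP}(B_j).\tag{1}$$

**Proposition 2.** *Given a rigid design with $n+h\le\ell$ and a pro $t$ of level 1, there is an admissible rule such that $A_j\succ B_j\cup\{t\}\succ B_j$ for all $j$. In this rule, only options with equal count vectors are indifferent.*

Rigidity means that a combination of these $n$ judgments which can be expressed in $X$ involves fewer than a third of them, up to their common relation. So transitivity and independence never bring all of them together.

**Example 2** (Five flats). *Take $n=5$ and $\tau(j)=2j$. Index $h=10$ coordinates by the subsets $S$ of $\mathbb Z_5$ of the form $\{i\}$ or $\{i,i+2\}$. Let $g_k(S)=M$ if $k\in S$, and $g_k(S)=0$ otherwise.*

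*Suppose that $x$ satisfies the two inequalities of Definition 6. The singleton coordinates give $|x_i-x_{i+1}|\le1$ and $|x_i-x_{i+3}|\le 1$, so all values of $x$ differ by at most one. If no value occurs four times, then up to sign and an additive constant $x$ is the indicator of a pair. Either this pair or its image under $\tau$ has the form $\{i,i+2\}$. The corresponding coordinate of $Dx$ or $D(x\circ\tau^{-1})$ is then $\pm2M$, a contradiction. So the design is rigid.*

*Hence, with fifteen levels and any $M$, there are five flats whose merits and drawbacks can be recombined so that an admissible rule finds all five strictly improved.*

### 5.2 The Load Is the Right Parameter

**Definition 7.** *A family $\mathcal F$ of options is* closed *if $B\in\mathcal F$ whenever $[B]$ is coordinatewise at most some permutation of $[A]$, for some $A\in\mathcal F$.*

Bounds on the number of arguments in an option, on the number per class, or on the number of classes used all define closed families. None of these restrictions, nor any other of this kind, improves on Theorem 2 by more than a constant factor.

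**Theorem 3.** *Let all classes have size $M$, and let $\mathcal F$ be a closed family containing an option of load at least $400$. Then there is an admissible rule that no net predisposition represents on $\mathcal F$. Moreover, every net predisposition whose $\sigma^+$ is strictly increasing under inclusion strictly reverses one of the strict preferences of this rule within $\mathcal F$.*

The proof builds a rigid design from the entries of the heavy option. We have not optimized the constant. As loads are at most $\sqrt{2\ell}$, the theorem concerns scales with many levels, while Example 2 shows that the phenomenon already occurs on short ones.

The two theorems have an unexpected joint consequence. On closed families, replacing additive weights by arbitrary capacities raises the load up to which a representation is guaranteed by at most a constant factor.

**Corollary 2.** *Let all classes have size $M$, and let $1\le m\le M$ and $m\le k\le 2\ell m$. Consider the options with at most $k$ arguments, and at most $m$ from each class. If $M\ge13\sqrt{km}$, every admissible rule is additive on them. If $M\le\sqrt{km}/600$, some admissible rule has no net predisposition on them.*

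The results also have a form that does not mention polarity. A total order on a grid is *translation-invariant* if the comparison of two points depends only on their difference.

**Corollary 3.** *If $m\le M/(9\sqrt d)$, every translation-invariant total order on $\{0,\dots,M\}^d$ is induced on $\{0,\dots,m\}^d$ by a linear function. If $d$ is even and $400M/\sqrt d\le m\le M$, some such order is not.*

## 6. Related Works

Preferential independence is de Finetti's axiom for comparative probability. Kraft, Pratt and Seidenberg (1959) showed that it does not imply additivity on five atoms. They and Scott (1964) characterized additivity by cancellation conditions, and the last step in our proof of Theorem 2 is their separation argument. Obtaining a non-additive order by breaking the ties of an additive one is also a classical device in this literature; see Fishburn (1996) and Maclagan (1999) for examples of non-additive orders. Proposition 2 has two further demands to meet. The order must refine BiPoss, and it must defeat non-additive set functions as well.

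The closest results concern multisets and grids. Sertel and Slinko (2007) proved that a non-representable order on multisets of a given cardinality has no consistent extension to multisets of sufficiently large cardinality. Conder, Marshall and Slinko (2007) studied such orders through discrete cones. Beluhov (2026) asks when a translation-invariant order on an entire grid comes from a linear function. He obtains positive answers in low dimensions, and there are counterexamples in dimension four. Our question is on how much of the grid linearity is forced, in every dimension. We know of no earlier dimension-free answer, or matching converse.

A weaker form of Theorem 2 follows at once from the Steinitz lemma with constant $d$ (Grinberg & Sevastyanov, 1980), where $d$ is the number of classes. Adding the judgments one at a time gives a representation for differences with $|u_c|\le|c|/d$. For $d\ge81$ this region lies inside ours, and for subgrids it gives side $M/d$ instead of the correct order $M/\sqrt d$. Buchin, Matoušek, Moser and Pálvölgyi (2012) use that lemma to find subfamilies of vectors whose sum stays in a box.

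Recursive halving and singular-value lower bounds are standard tools of discrepancy theory (Matoušek, 1999). The expansion of a union of two random cycles is also standard, and we prove the form we need. Our construction combines these ideas with the restricted invertibility principle of Bourgain and Tzafriri (1987), in the version of Spielman and Srivastava (2012).

## 7. Conclusion

The axioms proposed for Lexi force exactly the comparisons of BiLexi. They leave the settlement of conflicts open, but on options of small load any settlement must come from additive weights. For equal classes and closed families, the load determines up to an absolute factor where this guarantee ends. Beyond that point, even the separate evaluation of pros and cons assumed by Cumulative Prospect Theory can fail.

Some questions remain. The constants $1/13$ and $400$ are far apart, and we do not know the least number of levels that allows a rule without a net predisposition. Also, Theorem 2 makes no claim about its weights outside the stated region. We do not know whether they can always be chosen to refine BiPoss on all options.

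## Appendix A. Proofs

For a vector $u$, let
$$\lambda(u)=(u_\ell^+,-u_\ell^-,\ \dots,\ u_1^+,-u_1^-).$$
A list is *positive* if it has a nonzero entry and its first nonzero entry is positive. We begin with Proposition 1, which all the other proofs use.

*Proposition 1.* Let $\succeq$ be regular. By independence, replacing an argument of an option by an unused argument of the same class gives an indifferent option. By transitivity, the comparison of $A$ and $B$ depends only on $[A]$ and $[B]$. We may therefore take $A$ and $B$ nested within each class. Removing $A\cap B$ then shows that the comparison depends only on $[A]-[B]$. This defines $K$, and $0\in K$.

Let $u,v\in K$ and $u+v\in Q$. For each class $c$, the integers $0$, $v_c$, $u_c+v_c$ differ pairwise by at most $|c|$, so a common translation puts them in $\{0,\dots,|c|\}$. Hence there are options with $[A]-[B]=u$ and $[B]-[C]=v$. Transitivity gives $u+v\in K$.

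The converse and the statement on completeness are immediate. Finally, if $-(u+v)\in K$, then $-u=v+(-(u+v))\in K$, so $u$ is not strict. $\square$

*Theorem 1.*

1. Let $\succeq$ be admissible. BiLexi indifference means equal count vectors, so it is preserved. Suppose that $A\succ^{\rm BiLexi}B$, and let $u=[A]-[B]$. Choose $A'$ and $B'$ with count vectors $\max(u,0)$ and $\max(-u,0)$. The highest level of $A'\cup B'$ contains only pros of $A'$ and cons of $B'$. So $A'\succ^{\rm BiPoss}B'$, hence $A'\succ B'$, and $A\succ B$ by Proposition 1.

   Conversely, if $A\succ^{\rm BiPoss}B$, the highest level of $A\cup B$ contains no pro of $B$ and no con of $A$. So $A\succ^{\rm BiLexi}B$. On sets with at most one element, BiLexi is complete and equals BiPoss. Thus a relation preserving BiLexi satisfies refinement and unbiasedness.

2. Let $A\succeq_1B$ when $\lambda([A]-[B])$ is positive or zero. Define $\succeq_2$ likewise, with the two entries of each level interchanged. Both are additive, with successive powers of $|X|+1$ as the absolute values of the weights. Both are admissible by item 1. They both prefer $A$ exactly when $u_i^+\ge0\ge u_i^-$ at the highest nonzero level. So their intersection is BiLexi, which by item 1 is contained in every admissible rule.

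3. Lexi is admissible by item 1. If no level has both polarities, BiLexi is complete and every admissible rule equals it. Otherwise $\succeq_1$ and $\succeq_2$ disagree on $\{x,y\}$ against $\emptyset$, for a pro and a con of the same level.

   Now let an admissible rule make all such pairs indifferent to $\emptyset$. By independence, deleting such a pair from an option gives an indifferent option, both for this rule and for Lexi. So it suffices to compare options $A$ and $B$ that contain no such pair. Then $u_i^+$ and $u_i^-$ are never both positive or both negative. Hence BiLexi compares $A$ and $B$, and both rules follow it. $\square$

**Lemma 1.** *Let $K$ be a cone, and let $u_1,\dots,u_t\in K$ satisfy $\rho(u_j)\le1/9$. If $s=\sum_ju_j$ is in $Q$, then $s\in K$. If in addition some $u_j$ is strict, so is $s$.*

*Proof.* We use induction on $t$, the case $t=1$ being trivial. Let $t\ge2$. By the induction hypothesis and Proposition 1, it suffices to split the list into two nonempty parts whose sums are in $Q$.

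Write $|v|_Q=\max_c|v_c|/|c|$, the maximum being over the nonempty classes. Apply the Komlós bound after dividing each coordinate by $|c|$. It gives signs such that $e=\sum_j\varepsilon_ju_j$ satisfies $|e|_Q\le8/9$.

If both signs occur, split the list by sign. The two sums are the integer vectors $(s\pm e)/2$, whose norms are at most $17/18$.

If only one sign occurs, then $|s|_Q\le8/9$. Since $|u_1|_Q\le\rho(u_1)\le1/9$, we have $|s-u_1|_Q\le1$, and we split off $u_1$. $\square$

*Theorem 2.* Let $K$ be the cone of the relation, and let $S=\{u\in K:\rho(u)\le1/9\}$. We seek $w$ with $w\cdot u\ge0$ on $S$, and $w\cdot u>0$ on the strict vectors of $S$.

If there is none, Motzkin's transposition theorem gives nonnegative rationals $k_u$ with $\sum_{u\in S}k_uu=0$ and $k_u>0$ for some strict $u$. Clear the denominators and list each $u$ exactly $k_u$ times. Lemma 1 says that $0$ is strict, which is absurd. So $w$ exists. If $A\sim B$ and $\rho([A]-[B])\le 1/9$, both $[A]-[B]$ and its negative lie in $S$, which gives the equality.

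Let the rule be admissible. If $|c|\ge9$, the comparison of a singleton of $c$ with $\emptyset$ lies in the stated region, so $w_c$ has the required sign. If $|c|<9$, every vector of $S$ vanishes at $c$, and $w_c$ can be chosen freely.

Finally, let $A$ and $B$ have load at most $1/13$. Count vectors are nonnegative, so
$$\rho([A]-[B])^2\le\rho([A])^2+\rho([B])^2\le 2/169<1/81 .$$
Completeness turns the two implications into a representation. $\square$

*Corollary 1.* Let $o=(M/2,\dots,M/2)$, and take the options with $\rho([A]-o)\le1/18$. Theorem 2 applies to every pair of them.

For a uniformly random $A$, the variables $S_c=2|A\cap c|-M$ are independent sums of $M$ random signs. The even moments of $S_c/\sqrt M$ are at most those of a standard Gaussian, so $\mathbb E\exp(S_c^2/(4M))\le\sqrt2$. Since $M\rho([A]-o)^2=\sum_cS_c^2/(4M)$, Markov's inequality bounds the probability that $\rho([A]-o)>1/18$ by $2^\ell e^{-M/324}$. $\square$

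*Proposition 2.* Let $d_j=[A_j]-[B_j]\in Q$, and let $E$ be the real span of these vectors. They sum to zero and vanish at level 1. For $j\ge1$, both entries of $d_j$ equal $1$ at marker $j$, and both equal $0$ at every other marker.

Let $\mu_j(u)$ be the pro entry of $u$ at marker $j$, and define the linear map
$$Ru=u-\sum_{j=1}^{n-1}\mu_j(u)\,d_j .$$
Its kernel is $E$. In particular, every integer vector of $E$ can be written as $\sum_{j\in\mathbb Z_n}x_jd_j$ with integer coefficients. These are unique up to adding a constant to all of them, because $\mu_j(u)=x_j-x_0$.

**A locally additive function.** Let $u=\sum_jx_jd_j\in E\cap Q$, with $x$ integral. On the $h$ levels below the markers, the pro entries of $u$ form $Dx$ and the con entries form $D(x\circ\tau^{-1})$. By rigidity, $x$ takes one value at more than $2n/3$ indices. So $u$ has a unique coefficient vector $x(u)$ with fewer than $n/3$ nonzero entries. Put
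$$\varphi(u)=\sum_jx_j(u).$$
Then $\varphi(-u)=-\varphi(u)$. Also $\varphi(d_j)=1$ for every $j\in\mathbb Z_n$, since $n\ge4$.

If $u$, $v$ and $u+v$ lie in $E\cap Q$, the vector $x(u)+x(v)-x(u+v)$ is constant. It has fewer than $n$ nonzero entries, so it is zero. Therefore
$$\varphi(u+v)=\varphi(u)+\varphi(v).\tag{2}$$
Set $\varphi=0$ on $Q\setminus E$.

**The rule.** For $u\in Q$, let $u'$ be $u$ with its level-1 entries replaced by zero. Form the concatenated list
$$\kappa(u)=\big(\lambda(Ru'),\ \varphi(u'),\ \lambda(u)\big).$$
Let $K$ consist of $0$ and the vectors with positive $\kappa(u)$. The map $\kappa$ is odd and vanishes only at $0$. Hence $K\cup-K=Q$ and $K\cap-K=\{0\}$.

Let $u,v\in K$ and $u+v\in Q$. The first block of $\kappa$ is linear. If it is nonzero for $u$ or for $v$, it is positive for $u+v$. Otherwise $u'$, $v'$ and $u'+v'$ lie in $E\cap Q$, and (2) gives $\kappa(u+v)=\kappa(u)+\kappa(v)$. In both cases $u+v\in K$. So $K$ is the cone of a complete regular relation.

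**Admissibility.** Let $u\in Q$ be nonzero, with $u_i^+\ge0\ge u_i^-$ at its highest nonzero level $i$. By Theorem 1, it suffices to show that $\kappa(u)$ is positive.

- Suppose that $i$ is a marker. At any marker level $r$, the two entries of $\lambda(Ru')$ are $0$ and $u_r^+-u_r^-$. They vanish above $i$, and the second is positive at $i$.
- Suppose that $i\ge2$ is not a marker. Then $Ru'=u'$, and $\lambda(u')$ is positive.
- Suppose that $i=1$. Then $u'=0$, and $\lambda(u)$ is positive.

Finally, for $u=[A_j]-[B_j\cup\{t\}]$ we have $u'=d_j$. The first block of $\kappa(u)$ vanishes and the next entry is $1$. So $A_j\succ B_j\cup\{t\}$. The preference $B_j\cup\{t\}\succ B_j$ already holds for BiLexi. $\square$

For Theorem 3 we need a permutation and a matrix. The *changes* of a function $x$ on $\mathbb Z_n$ are the indices $k$ with $x_k\ne x_{k+1}$.

**Lemma 2.** *For $n\ge1000$ there is a permutation $\tau$ of $\mathbb Z_n$, fixing $0$, with the following property. If $x$ and $x\circ\tau^{-1}$ each have at most $n/30$ changes, then $x$ takes one value at more than $2n/3$ indices.*

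*Proof.* Call a set *smooth* if its indicator has at most $n/30$ changes, and *balanced* if its size is in $[n/3,2n/3]$. The binary entropy of $1/30$ is less than $0.22$. So the number of smooth sets is at most $2\sum_{i\le n/30}\binom ni\le2^{1+0.22n}$.

For $n/3\le s\le n/2$ we have $\binom ns\ge(n/s)^s\ge2^{n/2}$. Hence a uniformly random permutation maps a given balanced set onto a given set with probability at most $2^{-n/2}$. Since $2^{2+0.44n-n/2}<1$, some $\tau$ maps no smooth balanced set onto a smooth set. Following $\tau$ by a rotation preserves this property and lets us assume $\tau(0)=0$.

Suppose that no level set of $x$ has more than $2n/3$ elements. Then some union $S$ of level sets is balanced: take one of size at least $n/3$ if there is one, and otherwise accumulate level sets until size $n/3$ is reached. If $x$ and $x\circ\tau^{-1}$ each have at most $n/30$ changes, both $S$ and $\tau(S)$ are smooth, a contradiction. $\square$

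We use the following case ($\epsilon=1/2$) of the theorem of Spielman and Srivastava (2012). *A nonzero real $N\times N$ matrix $L$ has a set $J$ of at least $\lfloor\|L\|_F^2/(4\|L\|^2)\rfloor$ columns such that $\|L_Jz\|_2^2\ge\|L\|_F^2\,\|z\|_2^2/(4N)$ for all $z$.* Here $\|L\|_F$ is the Frobenius norm and $\|L\|$ is the operator norm.

**Lemma 3.** *Let $N\ge32$, let $\beta\in\mathbb R^N$ have Euclidean norm $b>0$, and let $n=\lfloor N/32\rfloor$. There is an $N\times n$ matrix $V$, each column of which is a permutation of $\beta$ up to signs, such that $\|Vz\|_2^2\ge b^2\|z\|_2^2/8$ for all $z$.*

*Proof.* Let $W_{ij}=\varepsilon_{ij}\beta_{i+j}$, with indices modulo $N$ and independent uniform signs. Let $G=W^{\top}W$. Then $G_{jj}=b^2$, and
$$\sum_{k\ne j}\mathbb E\,G_{jk}^2=\sum_{k\ne j}\sum_i\beta_{i+j}^2\beta_{i+k}^2\le b^4 .$$
Fix signs for which $\operatorname{tr}G^2\le2Nb^4$. The singular values $s_i$ of $W$ then satisfy $\sum s_i^2=Nb^2$ and $\sum s_i^4\le2Nb^4$. Those exceeding $2b$ contribute at most $Nb^2/2$ to the first sum.

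Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors with $s_i\le2b$, and let $L=\Pi W$. Then $\|L\|^2\le4b^2$ and $\|L\|_F^2\ge Nb^2/2$. The quoted theorem provides a set $J$ of $n$ columns with $\|L_Jz\|_2^2\ge b^2\|z\|_2^2/8$. Take $V=W_J$, and note that $\|Vz\|_2\ge\|\Pi Vz\|_2=\|L_Jz\|_2$. $\square$

*Theorem 3.* Let $a_1\ge\dots\ge a_T\ge1$ be the nonzero counts of an option of $\mathcal F$ with load at least $400$. Thus $T\le2\ell$, $a_1\le M$ and $\sum a_i^2\ge160000M^2$.

Put $N=\lfloor T/5\rfloor$, $\beta=(a_5,a_{10},\dots,a_{5N})$ and $b=\|\beta\|_2$. Each $a_{5i}$ is at least as large as the next four counts. So $5b^2\ge\sum a_i^2-4M^2$, which gives
$$b^2>31999M^2 .$$
As $b^2\le NM^2$, we get $N\ge32000$. Hence $n=\lfloor N/32\rfloor$ satisfies $n\ge1000$ and $N\le33n$.

**The design.** Take $\tau$ from Lemma 2, and take $V$ from Lemma 3, with columns $v_0,\dots,v_{n-1}$. Let $h=2N$ and
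$$g_k=\big(\max(v_k,0),\ \max(-v_k,0)\big)\in\{0,\dots,M\}^{h}.$$
There are enough levels, since $n+h\le5N/2\le T/2\le\ell$.

**Rigidity.** Let $x$ be integral with $\|Dx\|_\infty\le M$, and put $z_k=x_k-x_{k+1}$. The vector $Vz$ is the difference of the two halves of $Dx$, so $\|Vz\|_\infty\le2M$. By Lemma 3,
$$\|z\|_2^2\le\frac{8\cdot4NM^2}{b^2}\le\frac{1056\,n}{31999}<\frac n{30}.$$
Since $z$ is integral, $x$ has fewer than $n/30$ changes. The same argument applies to $x\circ\tau^{-1}$. By Lemma 2, the design is rigid.

**Membership in $\mathcal F$.** The nonzero counts of each of $A_j$, $B_j$ and $B_j\cup\{t\}$ consist of two copies of $\beta$ and at most $2n-1\le N$ further entries equal to $1$. Match the two copies of $\beta_i$ with $a_{5i}$ and $a_{5i-1}$, and match the further entries with distinct counts $a_{5i-2}$. Each count is matched with one at least as large. As $\mathcal F$ is closed, all these options belong to it.

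**Conclusion.** Take the rule of Proposition 2, and any net predisposition. By (1), some $j$ has $\mathrm{NP}(A_j)\le\mathrm{NP}(B_j)$, although $A_j\succ B_j$. If $\sigma^+$ is strictly increasing, then $\mathrm{NP}(A_j)<\mathrm{NP}(B_j\cup\{t\})$, although $A_j\succ B_j\cup\{t\}$. $\square$

*Corollary 2.* The family is closed. The squared counts of any of its options sum to at most $km$, so all loads are at most $\sqrt{km}/M$. An option with $m$ arguments in each of $\lfloor k/m\rfloor$ classes has load at least $\sqrt{km/2}/M$. Apply Theorems 2 and 3, noting that $600/\sqrt2>400$. $\square$

*Corollary 3.* A translation-invariant total order defines a regular relation on a set with $d$ nonempty classes of size $M$. Differences of points of the subgrid satisfy $\rho\le m\sqrt d/M$, so Theorem 2 gives the first claim.

For the second, take $\ell=d/2$. The options with counts at most $m$ form a closed family, and one of them has load $m\sqrt d/M\ge400$. The rule constructed for Theorem 3 orders the count vectors totally, by Proposition 2. The order is translation-invariant, by Proposition 1. No linear function induces it on the subgrid, because every linear function is a net predisposition. $\square$

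## References

Beluhov, N. (2026). Translation orders on grids. arXiv:2608.05847.

Bourgain, J., & Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics, 57*, 137–224.

Buchin, K., Matoušek, J., Moser, R. A., & Pálvölgyi, D. (2012). Vectors in a box. *Mathematical Programming, 135*. arXiv:0912.0424.

Conder, M., Marshall, S., & Slinko, A. (2007). Orders on multisets and discrete cones. *Order, 24*, 277–296.

Dubois, D., Fargier, H., & Bonnefon, J.-F. (2008). On the qualitative comparison of decisions having positive and negative features. *Journal of Artificial Intelligence Research, 32*, 385–417. arXiv:1401.3444.

Fishburn, P. C. (1996). Finite linear qualitative probability. *Journal of Mathematical Psychology, 40*, 64–77.

Grinberg, V. S., & Sevastyanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications, 14*, 125–126.

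Guo, S., Fang, E. X., & Lu, J. (2026). Vector balancing via directional total variation. arXiv:2609.11189.

Karingula, S. R., & Lovett, S. (2026). An elementary proof of the Komlós conjecture. arXiv:2609.20979.

Kraft, C. H., Pratt, J. W., & Seidenberg, A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics, 30*, 408–419.

Maclagan, D. (1999). Boolean term orders and the root system $B_n$. *Order, 15*, 279–295.

Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology, 1*, 233–247.

Sertel, M., & Slinko, A. (2007). Ranking committees, income streams or multisets. *Economic Theory, 30*, 265–287.

Spielman, D. A., & Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics, 190*, 83–91.

Tversky, A., & Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty, 5*, 297–323.
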